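# One-Dependent Time Series Need Not Wrap Around a Circle: The Exact Limits of Cyclic Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-a-window-out (LWO) method adapts the jackknife to time series. Its analysis embeds a sample of length $n+1$ into a cyclically exchangeable sequence of length $n+1+\tau$, and pays the total variation error $\rho_\tau$ of this embedding. The error vanishes for moving averages of order at most $\tau$, which suggests that it should be small whenever dependence has short range.

We show that this fails in the strongest possible way. Over stationary one-dependent processes, the largest value of $\rho_\tau$ is exactly $(n+1-\tau)_+/(n+1+\tau)$, and a single process attains it for all $n$ and $\tau$. The obstruction also affects coverage: on one fixed one-dependent process, LWO with a stable algorithm has asymptotic miscoverage at least $0.9\,\alpha^{0.94}$ at nominal level $\alpha$. Finally, we prove a coverage guarantee that needs no embedding and that applies to a process for which $\rho_\tau\to1$.

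## 1 Introduction

Distribution-free prediction sets owe their validity to a symmetry between the test point and the training points. A time series lacks this symmetry, since the test point sits at the end of the sample while a training point has neighbors on both sides. Jiang, Barber, Pananjady and Xie (2026) restore it in two steps. Their LWO method deletes a window after each calibration point, and their analysis bends the sample into a circle on which all positions look alike.

The second step is known to succeed for moving averages and for mixing processes that are nearly Markovian. How much further can it go? We study this question under a very strong mixing assumption. A process $(Z_x)_{x\in\mathbb Z}$ is *one-dependent* if $(Z_z)_{z<x}$ and $(Z_z)_{z>x}$ are independent for every $x$. The independence is exact, and it holds on the whole line rather than only within the sample.

### 1.1 Cyclic embeddings

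A random vector is *cyclically exchangeable* if its law is invariant under rotation. For $\mathbf Z=(Z_1,\dots,Z_{n+1})$, Jiang et al. define the *cyclic embedding coefficient*
$$\rho_\tau(\mathbf Z)=\inf_{\widetilde{\mathbf Z}}\ \mathrm d_{\rm TV}\big(\mathbf Z,\widetilde{\mathbf Z}_{1:(n+1)}\big),$$
where $\widetilde{\mathbf Z}$ ranges over cyclically exchangeable sequences of length $N:=n+1+\tau$. All state spaces below are standard Borel.

### 1.2 A motivating example

If $Z_x=g(\omega_{x-1},\omega_x)$ with i.i.d. innovations, then placing the innovations on a circle gives $\rho_\tau=0$ for all $\tau\ge1$. At the other extreme, the alternating sequence $\dots0101\dots$ with a random phase cannot be placed on a circle of odd length, but it remembers its phase forever.

One might guess that such long memory is the only obstacle. Our main construction hides an alternating sequence inside a one-dependent process. On the line, the alternation always breaks before it can carry information past a missing observation. On an odd circle, it is forced to go all the way around.

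### 1.3 Related work

**Limits of predictive inference.** The closest work is that of Jiang et al. (2026), whose guarantees we recall in Section 2.2. They give no converse results. Barber and Pananjady (2025) prove matching upper and lower bounds for split conformal prediction under mixing. For i.i.d. data, Barber et al. (2021) construct unstable algorithms for which the jackknife fails, and Amann, Leeb and Steinberger (2023) study when stability is necessary. The algorithms in our example are stable.

**Finitely dependent processes.** A one-dependent process need not be a local function of i.i.d. innovations (Aaronson et al., 1989; Burton, Goulet and Meester, 1993). The colorings of Holroyd and Liggett (2016) are a striking example, and they are an essential ingredient below. These colorings do, however, embed exactly in cycles (Holroyd, Hutchcroft and Levy, 2018), so the absence of innovations does not settle our question.

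Gluing of consistent marginals, and its failure around cycles, goes back to Vorob'ev (1962). Gisin et al. (2020) study the opposite passage, from a triangle to longer rings. We also use two familiar ideas: additive secret sharing, and the fact that limited independence can bias the location of a maximum (Pătraşcu and Thorup, 2016).

## 2 General setting

### 2.1 The LWO method

Write $Z_i=(X_i,Y_i)$. Fix a window length $\tau\geq1$, a score function $\mathsf s$ and a symmetric algorithm $\mathcal A$. Let $\widehat f$ be trained on $Z_1,\dots,Z_n$, and let $\widehat f_k$ be trained without the indices $k,\dots,k+\tau$. With $s_k=\mathsf s(Y_k,\widehat f_k(X_k))$, the LWO set with inflation $t\ge0$ is
$$C^{t}_\alpha=\big\{y:\ \mathsf s(y,\widehat f(X_{n+1}))\le \mathrm{Quantile}_{1-\alpha}(s_1,\dots,s_n)+t\big\}.$$
The test score is $s_{n+1}=\mathsf s(Y_{n+1},\widehat f(X_{n+1}))$.

Draw $J$ uniformly from $[n]$ and delete the training indices in $\{J-\tau,\dots,J\}$. We call $(\mathsf s,\mathcal A)$ *$(\nu,t)$-stable* if this moves the test score by more than $t$ with probability at most $\nu$. This is the out-of-sample stability of Jiang et al., with block length $\tau+1$.

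### 2.2 Known guarantees

Under $(\nu,t)$-stability, Theorem 1 of Jiang et al. gives
$$\mathbb P(Y_{n+1}\in C^t_\alpha)\ge1-\alpha-\rho_\tau-\frac{\tau+1}{n}-2\sqrt{\nu+\rho_\tau}.\tag{1}$$
For stationary data, their Proposition 2 gives
$$\rho_\tau\le2\beta(\tau)+2\beta^*(\tau)+4\tau/N.\tag{2}$$
Here $\beta(\tau)$ is the largest total variation distance from independence of the data on the two sides of a block of length $\tau$. The coefficient $\beta^*(\tau)$ is its analogue for conditional independence given the block. Their Corollary 2 avoids $\beta^*$, but assumes stability under the deletion of two blocks.

A one-dependent process has $\beta(\tau)=0$ for every $\tau\ge1$ and every $n$.

### 2.3 Overview of results

1. Theorem 1 determines the worst case of $\rho_\tau$ over stationary one-dependent processes, for all $n$ and $\tau$.
2. Theorem 2 shows that one-dependence and one-block stability do not bound the miscoverage of LWO by any constant multiple of $\alpha$.
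3. Theorem 3 proves coverage under a correlation condition in place of approximate Markovianity. This condition can hold while $\rho_\tau\to1$.

Section 4 contains the proofs, and Appendix A contains the technical lemmas.

## 3 Theoretical results

### 3.1 The worst-case cyclic embedding coefficient

**Theorem 1.**

*(a) Every stationary one-dependent process satisfies, for all $n,\tau\ge1$,*
$$\rho_\tau(\mathbf Z)\le\frac{(n+1-\tau)_+}{n+1+\tau}.\tag{3}$$

*(b) There is a real-valued stationary one-dependent process for which equality holds in (3) for all $n,\tau\ge1$.*

Stationarity alone gives $\rho_\tau\le1-(\tau+1)/N$, by randomly rotating $(Z_1,\dots,Z_N)$. In the worst case, one-dependence merely replaces $\tau+1$ by $2\tau$. Exact embedding can require a circle twice as long as the sample.

For the process in (b), we have $\rho_\tau\to1$ whenever $\tau=o(n)$, and the right side of (1) is negative for every $n$ and $\tau$. Hence no decay assumption on the mixing coefficients can replace $\beta^*$ in (2).

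The heart of the proof is the following construction.

**Proposition 1.** *Let $q\ge1$, $K=2q+1$ and $\varepsilon>0$. There exist a finite set $\Gamma$, a one-dependent process $\xi\in\Gamma^{\mathbb Z}$ whose law is invariant under the shift by $K$, and sets $\mathcal G_m\subseteq\Gamma^{q+1}$ for $m\in\mathbb Z_K$, such that:*

*(i) $\mathbb P\{(\xi_m,\dots,\xi_{m+q})\in\mathcal G_m\}\ge1-\varepsilon$ for every $m$;*

*(ii) no cyclic word $z\in\Gamma^{\mathbb Z_K}$ has $(z_m,\dots,z_{m+q})\in\mathcal G_m$ for every $m\in\mathbb Z_K$.*

We prove Proposition 1 in Section 4.1 and Theorem 1 in Section 4.2.

### 3.2 Coverage of LWO when the process is only one-dependent

Theorem 1 limits a method of proof. The next result limits the LWO method itself.

**Theorem 2.** *There is a stationary one-dependent process with the following property. For every $\alpha\in(0,1)$ and every sequence $1\le\tau_n=o(n)$, there are symmetric algorithms $\mathcal A_n$ that are $(O(\tau_n/n),0)$-stable for the absolute residual score and satisfy, for every fixed $t\ge0$,*
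$$\liminf_{n\to\infty}\ \mathbb P(Y_{n+1}\notin C_\alpha^t)\ \ge\ \alpha\Big(\frac{35}{32}\Big)^{\lfloor\log_4(1/\alpha)\rfloor}\ \ge\ 0.9\,\alpha^{0.94}.$$
*The same bound holds for the jackknife+ analogue of LWO, which keeps $y$ when $\mathsf s(y,\widehat f_k(X_{n+1}))\le s_k+t$ for more than $\alpha n$ indices $k$.*

Theorem 2 is proved in Section 4.3. The excess is modest at conventional levels, about $6\%$ miscoverage at $\alpha=5\%$. However, it persists as $n\to\infty$, and the ratio to $\alpha$ is unbounded as $\alpha\to0$.

Thus the stability assumption in Corollary 2 of Jiang et al. cannot be reduced to one block, even for one fixed process of dependence range one. The direct jackknife+ analogue also does not inherit the usual $1-2\alpha$ guarantee.

### 3.3 Coverage of LWO without a cyclic embedding

Let $A,B\subseteq[n+1]$ be blocks of length $\tau$ with at least one index between them. Let $\kappa(\tau)$ be the smallest number that, for all such blocks, almost surely bounds the maximal correlation of $Z_A$ and $Z_B$ given the rest of $\mathbf Z$. Markov chains have $\kappa(\tau)=0$. We only need it to be bounded away from one.

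**Theorem 3.** *Suppose $\mathbf Z$ is stationary, $\kappa(\tau)<1$, and $(\mathsf s,\mathcal A)$ is $(\nu,t)$-stable. Then for every $w>0$,*
$$\mathbb P(Y_{n+1}\in C^w_\alpha)\ge1-\alpha-\frac{3\tau+1}{n}-6\sqrt{\beta(\tau)+\frac{\nu+t/w}{1-\kappa(\tau)}}.$$

**Proposition 2.** *There are a constant $c>0$ and a stationary one-dependent process such that $\kappa(\tau)\le1-c$ for all $n$ and $\tau$, while equality holds in (3) whenever $1\le\tau\le(n+1)/2$.*

These results are proved in Sections 4.4 and 4.5. On the process of Proposition 2, let $\nu$, $t$ and $\tau/n$ tend to zero. Then LWO with any fixed positive inflation is asymptotically valid, although $\rho_\tau\to1$.

## 4 Proofs of main results

We begin with four tools.

**Views.** For $i\in\mathbb Z_N$, define the *gap* $G_i=\{i+1,\dots,i+\tau\}$. *View $i$* consists of the other $n+1$ positions, read in cyclic order so that $i$ comes last. We write $\mathbb P_i$ for the law under which view $i$ is a copy of $\mathbf Z$.

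**Colorings.** Holroyd and Liggett (2016, Theorem 1) construct a stationary one-dependent process with values in $[4]$ whose neighboring values always differ. Interleaving $K$ independent copies gives a stationary process $(\chi_a)$ with $\chi_a\ne\chi_{a+K}$. Its parts on the two sides of any $K$ consecutive indices are independent. We call it a *$K$-step coloring*.

**Shares.** To *share* an element of a compact abelian group among finitely many sites is to give them uniform elements conditioned to sum to it. If any one site is deleted, the other shares are i.i.d. uniform and independent of the element.

**Decoding.** The following lemma stores many processes, at all time scales, in one stationary process.

**Lemma 1.** *Let $(\xi^r)$ be a countable family of one-dependent processes. Suppose $\xi^r$ takes values in a compact metrizable abelian group, and its law is invariant under the shift by $K_r$. There is a stationary one-dependent process $W$ with the following property, for all $n$ and $\tau$.*

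*For each $r$ and each partition of $\mathbb Z_N$ into consecutive nonempty arcs $I_0,\dots,I_{K_r-1}$, there are measurable maps that decode one value from the entries in each arc. If view $i$ is a sample of $W$, and consecutive arcs $I_m,\dots,I_{m'}$ avoid $G_i$, then their decoded values are distributed as $(\xi^r_m,\dots,\xi^r_{m'})$. Values decoded for different $r$ are independent.*

Arc indices are read modulo $K_r$. The lemma is proved in Appendix A.1.

### 4.1 Proof of Proposition 1

*Segment $m$* is the interval $\{m,\dots,m+q\}$. *Frame $a$* is the interval $\{a+1,\dots,a+K\}$, and it contains $q+1$ segments. Fix an integer $M\ge K/\varepsilon$.

We first build a process with local checksums and declare a few segments void. Any frame that closes up into a legal cyclic word will contain a void segment. We then add alternating bits that restart at void segments.

**Step 1: Letters and tests.** Give the sites i.i.d. uniform *labels* $y_x\in\mathbb Z_M^{\mathcal J}$, where
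$$\mathcal J=\mathbb Z_K\times[4]\times\{\mathsf L,\mathsf R\}\times[q].$$
Each site also has a *table* with entries $T_x[j,i,v]\in\mathbb Z_M$. These are indexed by $j\in[q]$, $i\in\{0,\dots,q\}$, and words $v$ of $q+1$ labels. Call $b_x=(y_x,T_x)$ a *letter*.

A word $(b_0,\dots,b_q)$ with label word $v$ has checksums
$$C_j(b_0,\dots,b_q)=\sum_{i=0}^qT_i[j,i,v],\qquad j\in[q].$$
It is *valid* if all of them vanish. Given the labels, draw the tables uniformly subject to every segment being valid. An entry $T_x[j,i,v]$ can occur only in the $j$th constraint of segment $x-i$, so the constraints involve disjoint sets of entries.

Let $\chi$ be an independent $K$-step coloring, and put $\delta_x=y_x-y_{x+K}$. For $j\in[q]$, define
$$L_{a,j}=\sum_{x=a-j+1}^{a}\delta_x(a,\chi_a,\mathsf L,j),\qquad R_{a,j}=\sum_{x=a+1}^{a+j}\delta_x(a,\chi_a,\mathsf R,j),$$
where the first argument of $\delta_x$ is read modulo $K$. Set $L_{a,0}=R_{a,0}=0$. Thus $L_{a,j}$ compares the last $j$ labels of the frame with the $j$ labels preceding the frame. Likewise, $R_{a,j}$ compares its first $j$ labels with the $j$ labels following it.

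For $j\in[q]$, the *wrapped word* $B_{a,j}$ consists of the last $j$ letters of frame $a$ followed by its first $q+1-j$ letters. Define the *tests*
$$U_{a,j}=L_{a,j}+R_{a,q-j}\qquad(0\le j\le q),$$
$$U'_{a,j}=\begin{cases}C_j(B_{a,j}),&\text{if }L_{a,j}\ne0\text{ and }R_{a,q+1-j}\ne0,\\ \zeta_{a,j},&\text{otherwise}\end{cases}\qquad(1\le j\le q),$$
where the $\zeta_{a,j}$ are fresh independent uniform elements of $\mathbb Z_M$.

Attach both tests to the segment that leaves $q-j$ sites of frame $a$ on its left and $j$ on its right. Each segment receives $K$ tests. It is *void* if at least one of them equals zero.

**Step 2: A frame whose wrapped words are all valid contains a void segment.** Suppose instead that all tests of such a frame $a$ are nonzero. We have $R_{a,0}=0$.

Suppose $R_{a,q-j}=0$ for some $j\ge1$. Then $U_{a,j}\ne0$ gives $L_{a,j}\neq0$. Since $U'_{a,j}\ne0=C_j(B_{a,j})$, we must have $R_{a,q+1-j}=0$.

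By induction $R_{a,q}=0$. Hence $U_{a,0}=0$, a contradiction.

**Step 3: Deleting a site.** Fix $x$. We claim that the letters and void indicators lying entirely to the left of $x$ are independent of those lying entirely to its right. Condition on $\chi$. We make three observations.

*(a) The variables $(b_z)_{z<x}$, $y_x$ and $(b_z)_{z>x}$ are independent.* Once $T_x$ is discarded, the segments containing $x$ put no constraint on the other tables.

*(b) Consider the tests $U'_{a,j}$ whose frame contains $x$ but whose segment does not. They are i.i.d. uniform given all labels, all tables other than $T_x$, and the variables $\zeta$ of frames not containing $x$.*

Only the checksum case needs an argument. The site $x$ is among the first $q-j$ or the last $j$ sites of the frame. It therefore occupies some slot $i$ of $B_{a,j}$, and the test has a summand $T_x[j,i,v]$, where $v$ is the label word of $B_{a,j}$.

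- If $x$ is among the first $q-j$ sites, segment $x-i$ is obtained from $B_{a,j}$ by replacing its first $j$ letters with those preceding the frame. Its label word differs from $v$ because $L_{a,j}\neq0$.
- If $x$ is among the last $j$ sites, segment $x-i$ is obtained by replacing the last $q+1-j$ letters with those following the frame. Its label word differs from $v$ because $R_{a,q+1-j}\ne0$.

In both cases $T_x[j,i,v]$ occurs in no constraint. The pair $(j,i)$ determines $a$, so different tests use different entries. This proves (b).

*(c) The following variables are i.i.d. uniform given $(b_z)_{z\ne x}$:*

- *the tests $U_{a,j}$ whose frame contains $x$ but whose segment does not;*
- *the sums $L_{a,j}$ that involve $y_x$ and belong to frames to the right of $x$;*
- *the sums $R_{a,j}$ that involve $y_x$ and belong to frames to the left of $x$.*

Each contains exactly one coordinate of $y_x$, with coefficient $\pm1$. It suffices to show that these coordinates are distinct. Within one frame this is clear. All the frames involved have $x-K-q\le a\le x+q-1$, a range of $2K-1$ integers. Two of them with the same residue modulo $K$ are thus exactly $K$ apart, and so have different colors. This proves (c).

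It follows that the left letters, the right letters, the variables in (b) and (c), and the $\zeta$'s of frames not containing $x$ are mutually independent. Their joint law does not depend on $\chi$.

The left and right void indicators are functions of disjoint subcollections of these variables, together with some colors. The left indicators use only the left letters and the colors of frames lying entirely to the left of $x$, and symmetrically on the right. These two sets of frames are separated by the $K$ frames containing $x$, so their colors are independent. This proves the claim.

Every test has a site in its frame outside its segment, so (b) and (c) also show that every test is uniform. Hence a segment is void with probability at most $K/M\le\varepsilon$.

**Step 4: Alternating bits.** Let $\Omega$ be the finite set of cyclic words of letters, indexed by $\mathbb Z_K$, whose $K$ segments are all valid. For $\mathbf w\in\Omega$, call a segment *$\mathbf w$-active* if it is not void and $b_x=\mathbf w_{x\bmod K}$ at each of its sites.

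If all segments of a frame were $\mathbf w$-active, its wrapped words would be segments of $\mathbf w$, and hence valid. This contradicts Step 2. So every frame contains a segment that is not $\mathbf w$-active.

Given everything so far, and independently for each $\mathbf w\in\Omega$, draw bits $(A_m^{\mathbf w})_{m\in\mathbb Z}$ uniformly subject to
$$A^{\mathbf w}_{m+1}\ne A^{\mathbf w}_m\quad\text{whenever segment $m$ is $\mathbf w$-active.}$$
Share $A^{\mathbf w}_m$ among the sites $m,\dots,m+q-1$. Let $\xi_x$ consist of $b_x$ and all the shares held at $x$. This process has a finite alphabet, and its law is $K$-periodic.

To check one-dependence, delete site $x$. The remaining shares of $A^{\mathbf w}_m$ for $x-q<m\le x$ become independent noise. Segments $x-q,\dots,x$ are the segments of one frame, so one of them is not $\mathbf w$-active.

Consequently, $(A^{\mathbf w}_m)_{m\le x-q}$ and $(A^{\mathbf w}_m)_{m>x}$ are independent given the letters and void indicators. Each conditional law depends only on the letters and indicators on its own side of $x$. Step 3 now shows that $\xi$ is one-dependent.

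Finally, segment $m$ holds all the shares of $A_m^{\mathbf w}$ and $A_{m+1}^{\mathbf w}$. Let $\mathcal G_m$ consist of the words whose letters form a valid word, and whose two reconstructed bits differ for every $\mathbf w\in\Omega$ agreeing with those letters at positions $m,\dots,m+q$.

A segment that is not void lies in $\mathcal G_m$, which gives (i). If a cyclic word lay in every $\mathcal G_m$, its letters would form some $\mathbf w\in\Omega$. The bits $A^{\mathbf w}_m$ would then alternate around a cycle of odd length. This gives (ii). ∎

### 4.2 Proof of Theorem 1

**Part (a).** Let $h=\lfloor N/2\rfloor$. Place the process along the path $\mathbb Z_N\setminus\{0\}$, and separately along the path $\mathbb Z_N\setminus\{h\}$. By stationarity and one-dependence, the two laws agree on $\mathbb Z_N\setminus\{0,h\}$. Glue them by making the entries at $0$ and $h$ conditionally independent given the rest.

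Every view that omits $0$ or $h$ now has the law of $\mathbf Z$. If $\tau\ge n+1$, all views do so. Otherwise $\tau\le h$, no gap contains both points, and exactly $2\tau$ views do so. A uniformly random rotation gives a cyclically exchangeable sequence with error at most $(1-2\tau/N)_+$, which is (3).

**Part (b).** For each $q$, take infinitely many copies $\xi^{q,1},\xi^{q,2},\dots$ of the process in Proposition 1 with $\varepsilon=1/(2q+2)$. Identify each alphabet with a cyclic group, and let $Z$ be the process that Lemma 1 builds from this family. It takes values in a countable product of finite sets, so each $Z_x$ can be coded as one real number.

Fix $\tau\le n$, since otherwise there is nothing to prove, and take $q=\tau$. Call view $i$ of a cyclic word *typical* if its entries lie in the state space of $Z$ and the following holds. For every partition into arcs $I_0,\dots,I_{2\tau}$, and every $m$ such that $I_m,\dots,I_{m+\tau}$ avoid $G_i$, the set
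$$\{r:\ \text{the word decoded for }\xi^{\tau,r}\text{ from }I_m,\dots,I_{m+\tau}\text{ is not in }\mathcal G_m\}$$
has upper density at most $1/(2\tau+2)$. By the strong law of large numbers, view $i$ is typical with $\mathbb P_i$-probability one.

We claim that no cyclic word has $2\tau+1$ typical views. Suppose one does, and cut the circle into arcs $I_0,\dots,I_{2\tau}$ beginning at the first points of their gaps. The gap that begins $I_m$ has $\tau$ points, so it lies within $I_m\cup\dots\cup I_{m+\tau-1}$. The corresponding view contains $I_{m+\tau},\dots,I_{m+2\tau}$.

Each of the $2\tau+1$ conditions in Proposition 1(ii) therefore fails on a set of $r$ of upper density at most $1/(2\tau+2)$. Some $r$ satisfies all of them, which is impossible.

Now let $\widetilde{\mathbf Z}$ be cyclically exchangeable, with $\mathrm d_{\rm TV}(\mathbf Z,\widetilde{\mathbf Z}_{1:(n+1)})=\delta$. Each of its $N$ views is typical with probability at least $1-\delta$. Hence $N(1-\delta)\le2\tau$. ∎

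### 4.3 Proof of Theorem 2

**Step 1: A process with a biased maximum.** Identify $[0,1)$ with the group $\mathbb R/\mathbb Z$, and fix $M\geq2$. Take i.i.d. uniform labels $y_x\in\mathbb Z_M^4$ and i.i.d. uniform tables $T_x:\mathbb Z_M^4\to[0,1)$. Let $\chi$ be an independent $4$-step coloring.

Call $x$ *void* if $y_{x-2}$ and $y_{x+2}$ agree in coordinate $\chi_x$. Revealing the labels from left to right shows that the void indicators are i.i.d. with mean $1/M$.

For triples $V=(y,T,u)$ and $V'=(y',T',u')$, put
$$F(V,V')=u+T[y']-T'[y]+\tfrac18\pmod1.$$
Define $V_x=(y_x,T_x,u_x)$ by letting $u_x$ be a fresh uniform variable if $x$ is void, and $u_x=F(V_{x-1},V_{x+1})$ otherwise. Since $F$ does not use $u'$, this recursion runs forward from the most recent void site. The process $V$ is stationary.

The $u_x$ are i.i.d. uniform given the labels and colors. Indeed, $u_x$ is either fresh or contains an entry of $T_{x+1}$, a table that no earlier step uses.

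The process is also one-dependent. Fix $x$, and condition on all labels and colors, all tables except $T_x$, and all fresh variables outside $\{x-1,x,x+1\}$. Then $u_{x-1}$ is uniform, because it is fresh or contains $T_x[y_{x-2}]$.

Given $u_{x-1}$, the variable $u_{x+1}$ is again uniform. This is clear if $x$ or $x+1$ is void. Otherwise $y_{x+2}\ne y_{x-2}$, and $u_{x+1}$ contains the unused entry $T_x[y_{x+2}]$.

The two sides of $x$ can thus be generated from independent uniforms $u_{x-1},u_{x+1}$, their own labels, tables and fresh variables, and the void indicators at distance at least two from $x$. The indicators at $x\pm2$ use different coordinates of $y_x$. They are therefore independent of each other, of the colors and of the other labels. The remaining indicators use labels on their own side and colors on opposite sides of five consecutive indices. This proves one-dependence.

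When site $2$ is not void, we have
$$F(V_1,V_3)=u_2,\qquad F(V_3,V_1)=u_1+u_3-u_2+\tfrac14\pmod 1.\tag{4}$$
By Lemma 2 in Appendix A.2, $u_2$ then exceeds all three of $u_1$, $u_3$ and $F(V_3,V_1)$ with probability $35/128$, rather than $1/4$.

**Step 2: The data and the algorithm.** Apply Lemma 1 to copies $V^{e,M}$ of this process, for $e\geq1$ and $M\ge2$, taking every period to be $4$. Call the result $W$. Let $(\omega_x)$ be i.i.d. uniform *tags* on $[0,1]$, independent of $W$, and set
$$X_x=(\omega_{x-1},\omega_x,W_x),\qquad Y_x=0.$$
This process is stationary and one-dependent. It does not depend on $n$, $\tau$ or $\alpha$.

Let $d=\lfloor\log_4(1/\alpha)\rfloor$. Split $\mathbb Z_N$ recursively into four nearly equal arcs, down to depth $d$, and call the $4^d$ final arcs *leaves*. Each internal node defines a partition $I_0,\dots,I_3$ of the whole circle: take its four children, and enlarge the first by everything outside the node.

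Given a training set and a query, the algorithm proceeds as follows.

1. Link these points into chains by matching tags. Put the query at position $0$ with its chain behind it, and start the other chain, if there is one, at position $\tau+1$. If the input does not have this form, predict $0$.
2. Rotate so that the training point with the smallest second tag is at position $0$.
3. For $e=1,\dots,d$, take the partition of the depth-$(e-1)$ node containing the query, and suppose the query lies in $I_i$. Call an arc *complete* if training points fill it. From each complete arc $I_m$, decode a value $v_m$ for $V^{e,n}$.
4. If $I_{i+2}$ is complete, let $\sigma_e$ be the $u$-component of $v_{i+2}$. Otherwise let $\sigma_e=F(v_{i+1},v_{i+3})$, or $0$ if that is unavailable.
5. Predict $n\omega+\sum_{e=1}^d n^{d+2-e}\sigma_e$, where $\omega$ is the query's second tag.

This algorithm is symmetric, and each score equals the corresponding prediction.

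**Step 3: Stability.** Implicit constants may depend on $d$. Let $x^*$ minimize $\omega_x$ over $[n]$. In every fit used by LWO or by the definition of stability, time $x$ receives position $x-x^*\bmod N$, provided that $x^*$ has not been deleted.

Call a block of times *regular* if it omits $x^*$ and its positions lie in one leaf. Only $O(\tau)$ blocks of length $\tau+1$ are irregular. Since $x^*$ is uniform, the block $\{n+1,\dots,N\}$ is regular with probability $1-O(\tau/n)$. We work on this event.

At each level, the three arcs that do not contain the test point are consecutive intervals of training times. Given the tags, Lemma 1 shows that they decode to a copy of $(V_1,V_2,V_3)$, independently across levels. With probability $1-O(1/n)$, equation (4) holds at every level. We assume this as well.

At each level the test point has $\sigma_e=u_2$. Deleting a regular block damages at most one of the three arcs. If it damages the middle arc, the algorithm uses $F(V_1,V_3)=u_2$ instead. The prediction is unchanged, so the algorithm is $(O(\tau/n),0)$-stable.

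**Step 4: Coverage.** Consider a calibration time $k$ for which $\{k,\dots,k+\tau\}$ is regular. Suppose its path in the tree first leaves that of the test point at level $e$. At all earlier levels its values agree with those of the test point. At level $e$, its value is $u_3$, $F(V_3,V_1)$ or $u_1$, according as it lies in the first, second or third of the three arcs.

Let $E$ be the event that, at every level, $u_2$ exceeds these three values by at least $n^{-1/2}$. Given the tags, $E$ has probability $(35/128)^d+o(1)$. On $E$, for large $n$, we have $s_{n+1}>s_k+t$ for every such $k$ outside the test point's leaf.

Inside that leaf, $s_{n+1}-s_k=n(\omega_{n+1}-\omega_k)$. Hence on $E$,
$$\frac1n\#\{k:s_k+t\ge s_{n+1}\}=4^{-d}(1-\omega_{n+1})+o_{\mathbb P}(1).$$
Coverage fails when the left side is at most $\alpha$. Since $4^d\alpha\le1$, the limiting miscoverage is at least
$$4^d\alpha\,(35/128)^d=\alpha\,(35/32)^d.$$
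The second inequality in the theorem follows from $\log_4(35/32)>0.06$ and $32/35>0.9$.

By Step 3, $\widehat f_k(X_{n+1})=\widehat f(X_{n+1})$ for all but $O(\tau)$ indices $k$. The same count therefore applies to the jackknife+ analogue. ∎

### 4.4 Proof of Theorem 3

We pass between two views as in the proof of Theorem 2 of Jiang et al. Lemma 3 in Appendix A.3 replaces their assumption about a second block. We may assume $3\tau+1<n$. Put
$$\nu'=\nu+t/w,\qquad\beta=\beta(\tau),\qquad\kappa=\kappa(\tau),\qquad\Delta=\beta+\nu'/(1-\kappa).$$

**Step 1: Rounding.** Replace each score $s$ by $\lfloor(s+\theta)/w\rfloor$. Averaging over $\theta\in[0,w)$ shows that, for some fixed $\theta$, the rounded score is $(\nu',0)$-stable. All scores below are rounded. On the miscoverage event, the test score strictly exceeds at least $(1-\alpha)n$ calibration scores.

Write $i\sim j$ if $\{i\}\cup G_i$ and $\{j\}\cup G_j$ are disjoint. Each position is related to $n-\tau$ others. Let $S_{j|i}$ be the score at $j$ after training on everything outside these two sets, and let $S_j$ be the test score of view $j$.

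Under $\mathbb P_i$, the variable $S_{j|i}$ is an LWO score. Under $\mathbb P_j$, it is the test score with one block deleted. Thus $\eta_{ji}:=\mathbb P_j(S_{j|i}\ne S_j)$ satisfies $\sum_{i\sim j}\eta_{ji}\le n\nu'$.

Moreover, $\mathbb P_i$ and $\mathbb P_j$ are within $2\beta$ on their common positions, since each is within $\beta$ of the same product law.

**Step 2: A common proxy.** Let $i,j,l$ be pairwise related. Apply Lemma 3 under $\mathbb P_j$ to $S_{j|i}$ and $S_{j|l}$, and then change views. We obtain a function $H_j^{il}=H_j^{li}$ of the entries outside $G_i\cup G_j\cup G_l$ such that
$$\mathbb P_i(S_{j|i}\ne H^{il}_j)+\mathbb P_l(S_{j|l}\ne H^{il}_j)\le\frac{2(\eta_{ji}+\eta_{jl})}{1-\kappa}+4\beta.$$
Let $D_{il}$ count the $j$ related to both $i$ and $l$ for which $S_{j|i}\ne H_j^{il}$. Summing the display shows that the average of $\mathbb E_iD_{il}+\mathbb E_lD_{li}$ over pairs $i\sim l$ is at most $4n\Delta$.

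**Step 3: Comparing ranks.** Fix $\lambda>0$ and $i\sim l$. At most $3\tau+1$ calibration positions of view $i$ fail to be related to both $i$ and $l$. Suppose that view $i$ miscovers, $S_i=S_{i|l}$, and $D_{il}\le\lambda n$. Then
$$\#\{j:H_j^{il}<S_{i|l}\}\ge(1-\alpha-\lambda)n-3\tau-1.$$
This event depends only on the common positions of views $i$ and $l$, so we may evaluate it under $\mathbb P_l$ at a cost of $2\beta$. When $D_{li}\le\lambda n$, it implies
$$\#\{j\sim l:S_{j|l}<S_{i|l}\}\ge(1-\alpha-2\lambda)n-3\tau-1.$$
For fixed $l$, at most $(\alpha+2\lambda)n+2\tau+1$ positions $i$ can satisfy this inequality.

Average over $i\sim l$ and apply Markov's inequality to $D_{il}$ and $D_{li}$. The miscoverage probability $p$ satisfies
$$p\le\frac{(\alpha+2\lambda+\nu')n+2\tau+1}{n-\tau}+2\beta+\frac{4\Delta}{\lambda}.$$
Multiply by $(n-\tau)/n$ and use $p\le1$ and $\nu'+2\beta\le2\Delta$. Optimizing over $\lambda$ gives
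$$p\le\alpha+\frac{3\tau+1}{n}+2\Delta+4\sqrt{2\Delta}.$$
If $\sqrt\Delta\le1/6$, the last two terms sum to at most $6\sqrt\Delta$. Otherwise the theorem is trivial. ∎

### 4.5 Proof of Proposition 2

Take Proposition 1 with $q=1$ and $\varepsilon=1/8$. Independently replace each $\xi_x$ by a uniform element of $\Gamma$ with probability $1/16$. The result is one-dependent and satisfies (i) with $\varepsilon=1/4$. Apply Lemma 1 to infinitely many copies of it.

Suppose $\tau\le(n+1)/2$, so that $N\ge3\tau$. Among any $2\tau+1$ gaps, three are pairwise disjoint. To see this, delete positions other than their first points until $3\tau$ positions remain. On the shortened circle, some residue class modulo $\tau$ contains three first points, and restoring the deleted positions only increases their distances.

Cutting at these three points, the proof of Theorem 1(b) with $q=1$ again shows that at most $2\tau$ views are typical. Hence equality holds in (3).

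It remains to bound $\kappa$. By Appendix A.1, the process consists of independent one-dependent sequences of shares. In each sequence, any value at any one site has conditional probability at least $c=1/(16|\Gamma|)$ given the other sites. This is because changing one share changes exactly one noisy letter.

Apply this bound at a site between the blocks $A$ and $B$, and use one-dependence across that site. The conditional law $\mu$ of the two blocks then satisfies $ca\pi\le\mu\le a\pi$, for a product probability measure $\pi$ and some $a>0$. For functions $f$ and $g$ of the respective blocks,
$$\mathbb E_\mu(f-g)^2\ge ca\,(\mathrm{Var}_\pi f+\mathrm{Var}_\pi g)\ge c\,(\mathrm{Var}_\mu f+\mathrm{Var}_\mu g).$$
So their maximal correlation is at most $1-c$.

For finitely many independent pairs, the maximal correlation of the two resulting vectors is the largest of the individual values (Witsenhausen, 1975). Martingale convergence extends this to countably many pairs. The sequences remain independent under our conditioning, so $\kappa(\tau)\le1-c$. ∎

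## 5 Discussion

We determined exactly how far a one-dependent time series can be from cyclic exchangeability. Short range alone does not allow a sample to be wrapped around a circle, and together with one-block stability it does not ensure that LWO covers. Theorem 3 shows that coverage can nevertheless hold when embedding fails.

Our examples are worst-case constructions with very large state spaces, and the algorithm in Theorem 2 is designed to fail. They limit what can be deduced from mixing and stability, and do not suggest that LWO will fail with common predictors.

We leave two questions. First, what is the exact worst-case miscoverage of LWO over finitely dependent processes? We do not claim that the exponent in Theorem 2 is sharp. Second, how large must a finite alphabet be to come close to equality in (3)?

## Appendix A: Technical lemmas and their proofs

### A.1 Proof of Lemma 1

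Fix $r$ and positive integers $\ell=(\ell_0,\dots,\ell_{K_r-1})$ with sum $P$. Tile $\mathbb Z$ by consecutive intervals, where interval $m$ has length $\ell_{m\bmod K_r}$ and interval $0$ starts at the origin. Share $\xi_m^r$ among the sites of interval $m$, and call the resulting process $\psi$.

The law of $\psi$ is $P$-periodic. Deleting a site of interval $m$ turns its other shares into independent noise. The remaining intervals on the two sides depend on $\xi^r_{<m}$ and $\xi^r_{>m}$, respectively. Hence $\psi$ is one-dependent.

Take independent copies $\psi^0,\dots,\psi^{P-1}$. For $p\in\mathbb Z_P$, define
$$W_x(r,\ell,p)=\psi^a_{x-a},\qquad\text{where }a=(x-p)\bmod P.$$
Shifting $x$ by one replaces the list of copies by $\psi^1,\dots,\psi^{P-1}$ followed by $\psi^0$ shifted by $P$. This preserves their joint law. Doing the construction independently for all $(r,\ell)$ therefore gives a stationary one-dependent process $W$.

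For every $x_0$, the sequence $x\mapsto W_{x_0+x}(r,\ell,x\bmod P)$ is a copy of $\psi$. Given a partition of $\mathbb Z_N$ with arc lengths $\ell$ and starting point $x_0$, we have $P=N$. Decode arc $I_m$ of a word $z$ as
$$\sum_{x\in I_m}z_x(r,\ell,x-x_0).$$
Consecutive arcs inside one view are consecutive intervals of a single copy of $\psi$, which proves the claim. ∎

### A.2 The location of the maximum

**Lemma 2.** *Let $u_1,u_2,u_3$ be i.i.d. uniform on $[0,1)$, and let $u_4=u_1+u_3-u_2+\frac14\bmod1$. Then $u_2$ is the largest of the four with probability $35/128$.*

*Proof.* Let $g(\theta)$ be this probability with $\theta$ in place of $1/4$. The function $g$ is continuous. For four independent uniforms, it is the conditional probability that $u_2$ is largest given $u_2+u_4-u_1-u_3\equiv\theta$. In particular, $g$ has mean $1/4$.

For $\lambda=2\pi m$ with $m$ a nonzero integer, put $\phi(s)=\int_0^se^{\mathrm i\lambda u}du$. Conditioning on $u_2=s$ and using $e^{\mathrm i\lambda s}\overline{\phi(s)}=\phi(s)$ gives
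$$\int_0^1g(\theta)e^{\mathrm i\lambda\theta}d\theta=\int_0^1|\phi(s)|^2\phi(s)\,ds=\int_0^1\frac{(2-2\cos\lambda s)(e^{\mathrm i\lambda s}-1)}{\mathrm i\lambda^3}\,ds=\frac{3\mathrm i}{\lambda^3}.$$
Thus
$$g(\theta)=\frac14+\sum_{m\ge1}\frac{6\sin(2\pi m\theta)}{(2\pi m)^3}.$$
Since $1-3^{-3}+5^{-3}-\dots=\pi^3/32$, we get $g(1/4)=1/4+3/128$. ∎

### A.3 Removing two blocks

**Lemma 3.** *Suppose the maximal correlation of $Z_A$ and $Z_B$ given $Z_C$ is at most $\kappa<1$. Let $F(Z_A,Z_C)$ and $G(Z_B,Z_C)$ be integer valued. Then some function $H(Z_C)$ satisfies*
$$\mathbb P(F\ne H)+\mathbb P(G\ne H)\le\frac{2\,\mathbb P(F\ne G)}{1-\kappa}.$$

*Proof.* Condition on $Z_C$, and let $p_v$ and $q_v$ be the probabilities that $F=v$ and $G=v$. The correlation bound gives
$$\mathbb E(\mathbf 1_{F=v}-\mathbf 1_{G=v})^2\ge(1-\kappa)\big[p_v(1-p_v)+q_v(1-q_v)+(p_v-q_v)^2\big].$$
Summing over $v$ yields $\mathbb P(F\ne G)\ge(1-\kappa)(1-\sum_vp_vq_v)$.

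Let $H$ be the smallest maximizer of $p_v+q_v$. Then
$$p_H+q_H\ge\tfrac12\sum_v(p_v+q_v)^2\ge2\sum_vp_vq_v.$$
The two error probabilities therefore sum to at most $2(1-\sum_vp_vq_v)$. Averaging over $Z_C$ completes the proof. ∎
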